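# EXACT DECAY RATES AND A PERRON TYPE THEOREM FOR NONCRITICAL DELAY SYSTEMS WITH LONG VOLTERRA MEMORY

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear systems with point delays, distributed delays and a Volterra term are considered. The coefficients are bounded and time-dependent, and no sign conditions are imposed on them. The Volterra kernel is scalar and integrable. Up to an exponentially integrable remainder, it is completely monotone, with a Hölder continuous spectral density whose support reaches the origin. The coefficient of the Volterra term is uniformly continuous and uniformly injective. If the system is noncritical, for instance bounded-input bounded-output stable, then every bounded solution which excites the memory has, on windows of a fixed length, exactly the order of one of the derivatives of the kernel's tail. Faster decay is excluded by a Carleman inequality whose constant does not depend on the degree of the weight. For asymptotically autonomous systems without imaginary characteristic zeros, this gives a Perron type theorem: a solution which excites the memory either grows at the rate of a characteristic zero or is asymptotic to a nonzero vector times such a derivative. A planar example shows that one simple zero on the imaginary axis can destroy the strict Lyapunov exponent.

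**Keywords.** Volterra equations, Perron type theorem, Long memory, Exact decay rates, Small solutions, Carleman inequality.

## 1. Introduction

Perron's theorem relates the growth rates of an asymptotically autonomous differential equation to the spectrum of its limiting equation [2]. Pituk [3] proved the version for bounded delays: either a solution decays faster than every exponential, or its strict Lyapunov exponent $\lim t^{-1}\log|x_t|$ exists and is the real part of a characteristic zero. De la Sen [1] took up the same comparison for systems which also contain Volterra terms, with perturbed coefficients in front of all the delayed terms. For such systems the classical alternative is incomplete. The solution of $\dot x=-3x+k*x$, $x(0)=1$, with $k(t)=(1+t)^{-3/2}$, has order $t^{-3/2}$, although there is no characteristic zero with $\operatorname{Re}s\ge0$. Its decay comes from a branch point of the characteristic function. The Perron type theorem of Matsui, Matsunaga and Murakami [4] for infinite delay identifies the exponents which lie above an essential growth bound, and gives only an upper estimate for the other solutions. In a stable system with long memory, all solutions are of the second kind.

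Several results describe these solutions in part. Obstructions to exponential decay were found by Murakami [5] and by Appleby and Reynolds [6]. Under sign conditions, solutions of scalar equations cannot decay faster than the kernel [7]. For convolution systems with subexponential kernels, Appleby, Győri and Reynolds [8] computed $\lim x(t)/k(t)$; see also Chover, Ney and Wainger [9]. This limit may be zero, and it then gives no lower bound. For Caputo systems, Cong, Tuan and Trinh [10] obtained a lower bound along a sequence of times from the nonzero initial value in the integral equation. For convolution equations, further terms can be found by contour integration. With time-dependent coefficients that method is unavailable, and the coefficients might cancel the successive terms of the tail one after another.

This paper shows that only finitely many cancellations can occur in a noncritical system. The admissible kernels (hypothesis H.2) include $(1+t)^{-p}$ with $p>1$, stretched exponentials and Mittag-Leffler kernels. For these, under a nondegeneracy condition on the Volterra coefficient, every bounded solution which excites the memory satisfies

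$$c\,|k^{(j)}(t)|\le \sup_{t-\ell\le\tau\le t}|x(\tau)|\le C\,|k^{(j)}(t)|$$

for some integer $j\ge0$, some $\ell>0$ and all large $t$ (Theorem 3.1). No limiting equation is needed. If there is one and it has no imaginary characteristic zeros, then $x(t)/k^{(j)}(t)$ has an explicit nonzero limit, which completes the Perron alternative (Theorem 3.2). Section 4 treats several power-law kernels, gamma-distributed delays and nonlinear equations. It also shows that the condition on imaginary zeros cannot be omitted.

Power weights of large degree and subtraction of Taylor polynomials from a kernel are ideas from unique continuation theory [11, 12]. The localization by wide cutoffs follows an idea of Sjöstrand [13]. The main tool is Lemma 2.2, which obtains a uniform Carleman inequality from von Neumann's inequality [14].

**Notation.** $|\cdot|$ denotes the Euclidean norm, the induced matrix norm, or the variation of a measure, and $\mathrm i$ is the imaginary unit. Put

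$$|x|_{t,\ell}=\sup_{[t-\ell,t]}|x|,\qquad \hat f(s)=\int e^{-st}f(t)\,dt,\qquad (f*u)(t)=\int_0^tf(t-\tau)u(\tau)\,d\tau,$$

with $f*u=0$ for $t<0$. Kernels are transformed over $[0,\infty)$. Convolution over the whole line is written $\star$. Statements about derivatives hold almost everywhere.

## 2. Problem statement and basic estimates

Consider the system

$$\mathcal Px(t):=\dot x(t)-\mathcal Ax(t)-G(t)(k*u)(t)=0,\qquad u=\mathcal Bx,\qquad t\ge t_0\ge0, \tag{2.1}$$

where $x(t)\in\mathbb C^n$, $u(t)\in\mathbb C^q$ and

$$\mathcal Ax(t)=\int_{[0,\infty)}A(t,d\tau)\,x(t-\tau),\qquad \mathcal Bx(t)=\int_{[0,\infty)}B(t,d\tau)\,x(t-\tau)\qquad(t\ge0).$$

Set $u(t)=0$ for $t<0$. A *solution* is a locally bounded Borel function on $\mathbb R$ which vanishes near $-\infty$, is locally absolutely continuous on $[t_0,\infty)$ and satisfies (2.1) there. It *excites the memory* if $u$ is not almost everywhere zero. When $u=x$ on $[0,\infty)$, this just says that the solution is nontrivial there. The following hypotheses are used.

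**H.1.** $G$ is bounded and measurable. The matrix measures $A(t,\cdot)$ and $B(t,\cdot)$ depend measurably on $t$, and $\sup_t\int e^{\sigma_0\tau}(|A|+|B|)(t,d\tau)<\infty$ for some $\sigma_0>0$.

**H.2.** The scalar kernel has the form

$$k(t)=\int_0^{\lambda_0}e^{-\lambda t}\rho(\lambda)\,d\lambda+k_*(t),\qquad \int_0^\infty e^{\sigma_0t}|k_*(t)|\,dt<\infty .$$

Here $\rho\ge0$ is Hölder continuous with some exponent $\alpha\in(0,1]$, $\rho(0)=0$ and $0\in\operatorname{supp}\rho$.

**H.3 (noncriticality).** There are $M$ and $T\geq 0$ such that $\|\xi\|_\infty\le M\operatorname{ess\,sup}_{t\ge T}|\mathcal P\xi(t)|$ for every Lipschitz function $\xi$ on $\mathbb R$ with compact support in $[T,\infty)$.

**H.4.** $G$ is uniformly continuous, and $|G(t)z|\ge c|z|$ for some $c>0$, all $z\in\mathbb C^q$ and all large $t$.

Hypothesis H.1 allows bounded time-varying point delays, finite distributed delays and further Volterra terms with exponentially integrable kernels. By the closed graph theorem, H.3 holds whenever bounded forcing with zero history produces bounded solutions. It also holds for the unstable systems covered by Theorem 3.2.

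The possible decay rates will be

$$\kappa_j(t)=\int_0^{\lambda_0}e^{-\lambda t}\lambda^j\rho(\lambda)\,d\lambda\qquad(j\ge0,\ t\ge0). \tag{2.2}$$

Hypothesis H.2 holds for $(1+t)^{-p}$ with $p>1$, and for $e^{-t^b}$ and $t^{b-1}E_{b,b}(-t^b)$ with $0<b<1$. In these cases $\kappa_j(t)/|k^{(j)}(t)|\to1$. In general $\kappa_j(t)=O(t^{-j-1})$ and

$$\int_0^\infty \frac{t^j}{j!}\,\kappa_j(t)\,dt=\int_0^{\lambda_0}\frac{\rho(\lambda)}{\lambda}\,d\lambda<\infty .$$

A *weight* is a positive, nonincreasing, locally Lipschitz function $w$ on $\mathbb R$ which is constant on $(-\infty,0]$ and satisfies $\dot w/w\to0$ at $+\infty$. For a weight and any $\sigma>0$,

$$\frac{w(t-\tau)}{w(t)}\le C_{w,\sigma}\, e^{\sigma|\tau|},\qquad \frac{w(t-\tau)}{w(t)}\to1\quad\text{as }t\to\infty,\text{ locally uniformly in }\tau. \tag{2.3}$$

Since $0\in\operatorname{supp}\rho$, the integral (2.2) concentrates at $\lambda=0$ as $t\to\infty$. Thus $\kappa_{j+1}/\kappa_j\to0$, and $\kappa_j$, extended by its value at $0$, is a weight.

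The slowest part of the kernel is now separated. For $0<\delta\le\min(1,\lambda_0)$, let $\rho_\delta(\lambda)=\rho(\lambda)\min(1,2-2\lambda/\delta)$ on $[0,\delta]$, and let $\rho_\delta=0$ elsewhere. Put

$$w_j(t)=\int e^{-\lambda t}\lambda^j\rho_\delta(\lambda)\,d\lambda,\qquad k^\delta=k-w_0,\qquad F(s)=\int\frac{\rho_\delta(\lambda)}{s+\lambda}\,d\lambda,$$

and $w_{-1}=\kappa_{-1}=1$. Extended in the same way, $w_j$ is a weight, and $w_j/\kappa_j\to1$. The kernel $k^\delta$ has an exponential moment, and $|k^\delta|\le\kappa_0+|k_*|$. Let $\mathcal P^\delta$ denote $\mathcal P$ with $k$ replaced by $k^\delta$. Then (2.1) reads

$$\mathcal P^\delta x=Gv,\qquad v=w_0*u. \tag{2.4}$$

Constants denoted by $C,C_1,\dots$ do not depend on $\delta$. Constants denoted by $D$, and the meaning of "large $t$", may depend on $\delta$.

**Lemma 2.1.** *Under H.2, there is $\varepsilon_\delta=C\delta^\alpha$ such that $\int_0^\infty w_0\le\varepsilon_\delta$, and $|F(s)|\le\varepsilon_\delta$ and $|sF(s)|\le\varepsilon_\delta$ on $\mathbb C\setminus\mathbb R$.*

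*Proof.* The Hölder seminorms of the $\rho_\delta$ on $\mathbb R$ are bounded independently of $\delta$. Hence $\int_0^\infty w_0=\int\rho_\delta/\lambda\le C\delta^\alpha$. Let $a=-\operatorname{Re}s$. If $0\le a\le\delta$, then

$$F(s)=\int_{a-\delta}^{a+\delta}\frac{\rho_\delta(\lambda)-\rho_\delta(a)}{s+\lambda}\,d\lambda+\rho_\delta(a)\int_{a-\delta}^{a+\delta}\frac{d\lambda}{s+\lambda}.$$

The last integral has modulus at most $\pi$, so $|F(s)|\le C\delta^\alpha$. For other $a$, the same bound follows from $\rho_\delta(\lambda)\le C|\lambda-a|^\alpha$. This also bounds $sF(s)$ for $|s|\le2$. For $|s|\ge2$, use $|s/(s+\lambda)|\le2$. □

The next result is the Carleman inequality. Its constant does not depend on $N$.

**Lemma 2.2.** *Let $\Phi$ be holomorphic on $\mathbb C\setminus\mathbb R$, with $|\Phi|\le\varepsilon$. Suppose that $t^ju\in L^2(\mathbb R)$ and $\int t^ju\,dt=0$ for all $j\ge0$. Define $v\in L^2(\mathbb R)$ by $\hat v(\mathrm i\omega)=\Phi(\mathrm i\omega)\hat u(\mathrm i\omega)$. Then, for all $a\in\mathbb R$ and all integers $N\ge1$,*

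$$\|(t-a)^Nv\|_{L^2}\le\varepsilon\,\|(t-a)^Nu\|_{L^2}. \tag{2.5}$$

*Proof.* It suffices to treat scalar $u$ and, by translation, $a=0$. The function $\phi(\omega)=\hat u(\mathrm i\omega)$ is smooth, has all derivatives in $L^2$, and vanishes to infinite order at $0$. Put $f(\omega)=\Phi(\mathrm i\omega)$. Cauchy's estimates give $f^{(j)}(\omega)=O(|\omega|^{-j})$ for real $\omega\ne0$, so $f\phi$ is smooth across $0$. By Plancherel's theorem and the reflection $\omega\mapsto-\omega$, it is enough to prove that

$$\|(f\phi)^{(N)}\|_{L^2(0,b)}\le\varepsilon\|\phi^{(N)}\|_{L^2(0,b)}\qquad\text{for every }b>0. \tag{2.6}$$

Let $\mathcal H$ be the Hilbert space of all $\psi\in H^N(0,b)$ with $\psi(0)=\dots=\psi^{(N-1)}(0)=0$, normed by $\|\psi^{(N)}\|_{L^2}$. Multiplication by a smooth function on $[0,b]$ is bounded on $\mathcal H$. Since $(\omega\psi)^{(N)}=\omega\psi^{(N)}+N\psi^{(N-1)}$,

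$$\operatorname{Re}\langle\omega\psi,\psi\rangle_{\mathcal H}=\int_0^b\omega|\psi^{(N)}|^2\,d\omega+\frac N2|\psi^{(N-1)}(b)|^2\ge0 .$$

Thus $\|(\omega-1)\psi\|_{\mathcal H}\le\|(\omega+1)\psi\|_{\mathcal H}$. Multiplication by $z(\omega)=(\omega-1)/(\omega+1)$ is therefore a contraction $Z$ on $\mathcal H$.

The function $f$ is holomorphic and bounded by $\varepsilon$ in $\operatorname{Re}\omega>0$. Hence $f=g\circ z$, where $g$ is holomorphic and bounded by $\varepsilon$ in the unit disc. Von Neumann's inequality states that $\|Q(Z)\|\le\max_{|z|\le1}|Q(z)|$ for every Hilbert space contraction $Z$ and every polynomial $Q$. Applied to Taylor polynomials, it gives $\|g(\theta Z)\|\le\varepsilon$ for $0<\theta<1$. This operator is multiplication by $g(\theta z(\omega))$. Apply it to $\phi$ and let $\theta\to1$. The $N$-th derivatives converge pointwise on $(0,b)$, and Fatou's lemma gives (2.6). □

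A finite number of vanishing moments is handled by the kernels

$$K_j(t,\tau)=w_0(t-\tau)\mathbf 1_{\{\tau\le t\}}-\sum_{0\le i<j}w_i(t)\frac{\tau^i}{i!}\qquad(t,\tau\ge0).$$

**Lemma 2.3.** *Assume H.2 and let $j\ge0$. Then*

$$0\le K_j(t,\tau)\le\frac{\tau^j}{j!}\,w_j(t-\tau)\qquad(\tau\le t), \tag{2.7}$$

$$\int_0^\infty|K_j(t,\tau)|\,w_i(\tau)\,d\tau\le4\varepsilon_\delta\, w_i(t)\qquad\text{for }i\in\{j-1,j\}\text{ and large }t. \tag{2.8}$$

*Proof.* Taylor's formula for $e^{\lambda\tau}$ gives (2.7). Integrating first in $\tau$, and using $\sum_{i<j}\lambda^i\mu^{j-1-i}=(\mu^j-\lambda^j)/(\mu-\lambda)$, one obtains

$$\int_0^\infty K_j(t,\tau)w_j(\tau)\,d\tau=\iint\frac{\lambda^je^{-\lambda t}-\mu^je^{-\mu t}}{\mu-\lambda}\,\rho_\delta(\lambda)\rho_\delta(\mu)\,d\lambda\,d\mu .$$

Replace $1/(\mu-\lambda)$ by $\operatorname{Re}(\mu-\lambda+\mathrm ib)^{-1}$. By symmetry and dominated convergence, the right side equals

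$$\lim_{b\downarrow0}\,2\int\lambda^je^{-\lambda t}\rho_\delta(\lambda)\operatorname{Re}F(-\lambda+\mathrm ib)\,d\lambda\le2\varepsilon_\delta w_j(t).$$

The kernel $K_j$ can be negative only for $\tau>t$. The Cauchy–Schwarz inequality gives $w_{i+1}^2\le w_iw_{i+2}$, so $w_j/w_i$ is nonincreasing for $0\le i<j$. Therefore

$$\int_t^\infty|K_j(t,\tau)|w_j(\tau)\,d\tau\le w_j(t)\sum_{0\le i<j}\int_t^\infty\frac{\tau^i}{i!}w_i(\tau)\,d\tau=o(w_j(t)).$$

It follows that $\int|K_j|w_j\,d\tau\le3\varepsilon_\delta w_j(t)$ for large $t$. Next, $K_{j+1}=K_j-w_j(t)\tau^j/j!$ and $\int_0^\infty\tau^jw_j/j!=\int_0^\infty w_0\le\varepsilon_\delta$. Hence $\int|K_{j+1}|w_j\,d\tau\le4\varepsilon_\delta w_j(t)$. The remaining case $j=0$, $i=-1$ follows from Lemma 2.1. □

The last lemma reduces the dynamics to a scalar inequality. For an integer $R\ge1$ and $r\in\mathbb Z$, put

$$I_r=[rR,(r+1)R],\qquad I_r^*=I_{r-1}\cup I_r\cup I_{r+1},\qquad X_r=\sup_{I_r}|x|,\qquad V_r=\sup_{I_r^*}|v|.$$

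**Lemma 2.4.** *Assume H.1–H.3 and let $x$ be a solution. There are $R$, $r_0\ge1$ and $C_1$, independent of $\delta$, such that for every small $\delta$*

$$X_r\le\sum_{l\ge-1}a_lX_{r-l}+C_1V_r\quad(r\ge r_0),\qquad \sum_{l\geq -1} a_l\le\frac14, \tag{2.9}$$

*where $a_l\ge0$ decays exponentially and may depend on $\delta$. If H.2 is replaced by $k\in L^1$, then (2.9) holds with some $a_l\geq0$ and without the term $C_1V_r$. In that case $a_l$ decays exponentially if $k$ has an exponential moment.*

*Proof.* Write $\mathcal P^\delta\xi(t)=\dot\xi(t)-\int\Theta(t,d\tau)\xi(t-\tau)$. By H.1,

$$b_i:=\sup_t|\Theta|(t,[i,i+1))\le Ce^{-\sigma_0i}+C\int_0^{i+1}|k^\delta(\tau)|e^{-\sigma_0(i-\tau)}\,d\tau .$$

Thus $(b_i)$ has a summable majorant independent of $\delta$, and it decays exponentially for each $\delta$. Also,

$$\|\mathcal P\xi-\mathcal P^\delta\xi\|_\infty\le C\varepsilon_\delta\|\xi\|_\infty. \tag{2.10}$$

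For small $\delta$, therefore, $\mathcal P^\delta$ satisfies H.3 with constant $2M$.

Let $\chi_r$ equal $1$ on $I_r$, vanish outside $I_r^*$, and be linear in between. If $(r-1)R\ge\max(T,t_0)$, then H.3 applies to $\chi_rx$, and

$$\mathcal P^\delta(\chi_rx)(t)=\chi_rGv+\dot\chi_rx+\int\Theta(t,d\tau)\,[\chi_r(t)-\chi_r(t-\tau)]\,x(t-\tau).$$

The bracket has modulus at most $\min(1,\tau/R)$. Put $e_i=b_i\min(1,(i+1)/R)$. Points $t-\tau\in I_r^*$ contribute at most $(\sum e_i)\sup_{I_r^*}|x|$ to the integral. Other points contribute only if $t\in I_r^*$. They then lie in some $I_{r-l}$ with $l\ge2$ and $|\tau-lR|\le2R$. This proves the first inequality in (2.9), with $C_1=2M\|G\|_\infty$ and

$$a_l=2M\Big(\frac1R+\sum_ie_i\Big)\quad(|l|\le1),\qquad a_l=2M\sum_{|i-lR|\le2R}e_i\quad(l\ge2).$$

Now $\sum a_l\le2M(3/R+8\sum e_i)$, which tends to zero as $R\to\infty$, uniformly in $\delta$. Fix $R$ accordingly. For the last assertions, repeat the argument with $\mathcal P$ in place of $\mathcal P^\delta$. □

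## 3. Asymptotic behavior of the solutions

Whenever the integral converges absolutely, put

$$m_j=\frac1{j!}\int_0^\infty t^ju(t)\,dt .$$

**Theorem 3.1.** *Assume H.1–H.3, and let $x$ be a bounded solution of (2.1) which excites the memory. Then there is an integer $j\ge0$ with the following properties.*

*(i) $x(t)=O(\kappa_j(t))$, $m_i=0$ for $0\le i<j$, and $m_j\ne0$.*

*(ii) The bounded function $\xi=x/\kappa_j$ satisfies $\mathcal P\xi(t)=G(t)m_j+o(1)$ as $t\to\infty$.*

*(iii) If H.4 also holds, there are $\ell,c,C>0$ such that $c\kappa_j(t)\le|x|_{t,\ell}\le C\kappa_j(t)$ for all large $t$.*

*Proof.* By H.1 and (2.3), $x=O(w)$ implies $u=O(w)$ for every weight $w$. In particular, $m_0,\dots,m_j$ are defined when $x=O(\kappa_j)$.

*Step 1: if $j\ge0$, $x=O(\kappa_{j-1})$ and $m_i=0$ for $0\le i<j$, then $x=O(\kappa_j)$.*

For $\eta>0$, let $W=w_j+\eta w_{j-1}$ and $S=\sup_{\mathbb R}|x|/W<\infty$. Relations (2.3) hold for $W$ uniformly in $\eta$. Consequently, no constant or threshold below depends on $\eta$.

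Let $C_2=1+\sup_t|B|(t,[0,\infty))$. By (2.3), there is $T_\delta$ such that $|u|\le C_2SW$ on $[T_\delta,\infty)$. The vanishing moments give $v(t)=\int_0^\infty K_j(t,\tau)u(\tau)\,d\tau$. Use (2.7) for $\tau\le T_\delta$ and (2.8) for $\tau\ge T_\delta$. For large $t$, this yields

$$|v(t)|\le4C_2\varepsilon_\delta SW(t)+Dw_j(t).$$

Insert this in (2.9). Since $a_l$ decays exponentially, (2.3) gives

$$|x(t)|\le\Big(\frac13+5C_1C_2\varepsilon_\delta\Big)SW(t)+DW(t)$$

for large $t$, and then for all $t$ after increasing $D$. Choose $\delta$ with $5C_1C_2\varepsilon_\delta\le1/6$. Then $S\le2D$. Letting $\eta\to0$ gives $|x|\le2Dw_j$, as required.

*Step 2: the moments cannot all vanish.*

Starting from $x=O(\kappa_{-1})$, Step 1 can be repeated until a nonzero moment appears. Suppose that none does. Then $x$ and $u$ decay faster than every power, and Lemma 2.2 applies to $u$.

For small $\delta$, choose $0<\sigma\le\min(1/R,\sigma_0/2)$ with $\sum a_le^{\sigma R|l|}\le1/2$. For $N\ge1$, put

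$$p(t)=\Big(1+\frac{\sigma t}{N}\Big)^N,\qquad p_r=p(\max(rR,0)),\qquad E=\Big(\sum_{r\in\mathbb Z}p_r^2X_r^2\Big)^{1/2}<\infty .$$

On $[0,\infty)$ one has $p(t)\le e^{\sigma t}$ and $0\le\dot p/p\le\sigma$. Hence $p_r\le e^{\sigma R|l|}p_{r-l}$. In the rest of this step, $C$ is independent of $\delta$, $\sigma$ and $N$.

By H.1, $\sup_{I_r}|u|\le C\sum_{l\ge0}e^{-\sigma_0Rl}X_{r-l}$. Young's inequality for sequences gives

$$\|pu\|_{L^2}\le CE. \tag{3.1}$$

The transforms of $v$ and $\dot v$ are $F\hat u$ and $sF\hat u$, and $p$ is a constant multiple of $(t+N/\sigma)^N$. The Sobolev inequality on each $I_r^*$, followed by Lemmas 2.1 and 2.2, therefore gives

$$\Big(\sum_{r\ge r_0}p_r^2V_r^2\Big)^{1/2}\le C\big(\|pv\|_{L^2}+\|p\dot v\|_{L^2}\big)\le C\varepsilon_\delta E .$$

Multiply (2.9) by $p_r$ and take the $\ell^2$ norm. The finitely many nonzero terms with $r<r_0$ are bounded independently of $N$. Thus

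$$E\le D+\tfrac12E+C\varepsilon_\delta E,$$

with $D$ independent of $N$. Fix $\delta$ with $C\varepsilon_\delta\le1/4$, and then fix $\sigma$. It follows that $E\le4D$ for every $N$.

Letting $N\to\infty$ in (3.1) shows that $e^{\sigma t}u\in L^2$. Hence $\hat u$ is holomorphic in $\operatorname{Re}s>-\sigma$. All its derivatives vanish at $0$, so $u=0$ almost everywhere. This contradiction proves (i).

*Step 3: proof of (ii).*

By (i), $|u|\le C_3\kappa_j$, so $|u|\le2C_3w_j$ beyond some $T_\delta$. Moreover,

$$v(t)-m_jw_j(t)=\int_0^\infty K_{j+1}(t,\tau)u(\tau)\,d\tau .$$

By (2.7), the part with $\tau\le T_\delta$ is $O(w_{j+1})=o(w_j)$. Applying (2.8) to the rest gives

$$\limsup_{t\to\infty}|v(t)/\kappa_j(t)-m_j|\le8C_3\varepsilon_\delta .$$

The measures $\Theta(t,\cdot)$ of $\mathcal P^\delta$ have a uniformly bounded exponential moment. Hence (2.3) and (2.4) give $\mathcal P^\delta\xi=Gv/\kappa_j+o(1)$. Together with (2.10), this shows that $\limsup|\mathcal P\xi-Gm_j|\le C\varepsilon_\delta$. Let $\delta\to0$.

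*Step 4: proof of (iii).*

The upper bound follows from (i). If the lower bound fails for every $\ell$, there are $t_\nu\ge2\nu$ such that $|\xi|\le1/\nu$ on $[t_\nu-\nu,t_\nu]$. Since $\xi$ is bounded and $k$ is integrable, $\mathcal A\xi+G\,(k*\mathcal B\xi)$ tends to zero uniformly on $[t_\nu-1,t_\nu]$. Integrating (ii) gives

$$\int_{t_\nu-b}^{t_\nu}G(t)m_j\,dt\to0\qquad(0<b\le1).$$

For small fixed $b$, this contradicts H.4 and $m_j\ne0$. □

Call (2.1) *asymptotically autonomous* if $G(t)\to G_\infty$, and $A(t,\cdot)\to A_\infty$ and $B(t,\cdot)\to B_\infty$ in total variation. No rate of convergence is required. The characteristic matrix of the limiting equation is

$$\Delta(s)=sI-\hat A_\infty(s)-\hat k(s)\,G_\infty\hat B_\infty(s),\qquad\operatorname{Re}s\ge0 .$$

**Theorem 3.2 (Perron type theorem).** *Let (2.1) be asymptotically autonomous and satisfy H.1 and H.2. Suppose that $G_\infty$ is injective and that $\det\Delta(\mathrm i\omega)\ne0$ for all real $\omega$. Then every solution which excites the memory has exactly one of the following properties.*

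*(a) There is a zero $\lambda$ of $\det\Delta$ with $\operatorname{Re}\lambda>0$ such that $t^{-1}\log|x|_{t,\ell}\to\operatorname{Re}\lambda$ for every $\ell>0$.*

*(b) There is a first nonzero moment $m_j$, and*

$$\lim_{t\to\infty}\frac{x(t)}{\kappa_j(t)}=\Delta(0)^{-1}G_\infty m_j\ne0. \tag{3.2}$$

*In particular, its strict Lyapunov exponent exists and is finite.*

*Proof.* The limiting operator is $\mathcal P_\infty\xi=\dot\xi-\Theta_\infty\star\xi$, where $\Theta_\infty$ is the finite measure on $[0,\infty)$ with transform $sI-\Delta(s)$. By dominated convergence, the measures of $\mathcal P$ tend to $\Theta_\infty$ in total variation.

Wiener's lemma states that if $f\in L^1(\mathbb R)$ and $1+\hat f$ has no zero on the imaginary axis, then $(1+\hat f)^{-1}-1$ is the transform of an $L^1$ function; see [15, Chapter 2]. Apply it to $\det(\Delta(s)/(1+s))$. By Cramer's rule, there is a matrix function $Y\in L^1(\mathbb R)$ with $\hat Y=\Delta^{-1}$ on the axis. Thus

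$$\xi=Y\star\mathcal P_\infty\xi\qquad\text{for every bounded Lipschitz }\xi\text{ on }\mathbb R. \tag{3.3}$$

This identity and the convergence of the measures imply H.3 for large $T$.

*Bounded solutions.* Theorem 3.1 gives $\mathcal P_\infty(x/\kappa_j)\to G_\infty m_j$. Cutting off the initial history makes $x/\kappa_j$ Lipschitz on $\mathbb R$ and does not change this limit. Then (3.3) gives (3.2).

*Unbounded solutions.* This case is of the type treated in [3, 4]. The following direct argument uses only the integrability of $k$. The zeros of $\det\Delta$ in $\operatorname{Re}s\ge0$ are finite in number. Let $\Sigma$ be the set of their real parts. Put $x^*(t)=\sup_{\tau\le t}|x(\tau)|$, and let $\mu_-$ and $\mu_+$ be the lower and upper limits of $t^{-1}\log x^*(t)$. Gronwall's inequality gives $0\le\mu_-\le\mu_+<\infty$.

Let $\mu\in[0,\infty)\setminus\Sigma$. The function $e^{-\mu t}x$ solves a system with kernel $e^{-\mu t}k$ and characteristic matrix $\Delta(s+\mu)$. This system satisfies H.3 by the argument above. By Lemma 2.4, the block maxima of $e^{-\mu t}x$ satisfy

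$$X_r\le\sum_{l\ge-1}a_lX_{r-l}\le\tfrac14\max_{i\le r+1}X_i\qquad(r\ge r_0).$$

If $e^{-\mu t}x$ is unbounded, then $X_r=\max_{i\le r}X_i>0$ for some $r\ge r_0$. By induction,

$$X_{r+1}\ge4X_r\qquad\text{for all large }r, \tag{3.4}$$

so $\mu_->\mu$. If $e^{-\mu t}x$ is bounded, then $\mu>0$ and $a_l$ decays exponentially. Choose $\sigma>0$ with $\sum a_le^{\sigma l}\le1/2$. For $\eta>0$, the supremum of $X_r/(e^{-\sigma r}+\eta)$ must then be attained at some $r<r_0$. Letting $\eta\to0$ gives $X_r=O(e^{-\sigma r})$, so $\mu_+<\mu$. Consequently $[\mu_-,\mu_+]\subset\Sigma$, and $\mu_-=\mu_+\in\Sigma$.

It remains to show that

$$\liminf_{t\to\infty}|x|_{t,\ell}/x^*(t)>0. \tag{3.5}$$

Suppose that the quotient tends to zero along $t_\nu\to\infty$. Put $\xi_\nu(t)=x(t_\nu+t)/x^*(t_\nu)$ for $t\le0$. By (3.4) with $\mu=0$, one has $|\xi_\nu(t)|\le Ce^{ct}$ for some $c>0$. These functions are eventually uniformly Lipschitz on each compact interval. A subsequence therefore converges uniformly on $(-\infty,0]$ to a solution $\xi$ of the limiting equation, with $\sup|\xi|=1$ and $\xi=0$ on $[-\ell,0]$.

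Extend $\xi$ by zero. Then $g=\mathcal P_\infty\xi$ is integrable and supported in $[0,\infty)$. The transform $\hat\xi$ is holomorphic for $\operatorname{Re}s<c$, bounded for $\operatorname{Re}s\le0$, and equal to $\Delta^{-1}\hat g$ for $0<\operatorname{Re}s<c$. It thus extends to a meromorphic function on $\mathbb C$ which has finitely many poles and is bounded at infinity. Such a function is rational. But $\hat\xi(s)=O(e^{\ell s})$ as $s\to-\infty$, so $\hat\xi=0$. This contradiction proves (3.5) and (a). □

**Remark 3.3.** Every value of $j$ occurs. Take $a>\|k\|_{L^1}$ and a nonzero smooth $\psi\ge0$ supported in $(0,1)$. The solution of $\dot x=-ax+k*x+\psi^{(j)}$, $x(0)=0$, is bounded and solves the homogeneous equation for $t\ge1$. Its transform vanishes exactly to order $j$ at $0$, so its first nonzero moment is $m_j$.

**Remark 3.4.** Theorem 3.2 also covers an additional term $f$, possibly nonlinear, with $|f(t)|\le\gamma(t)|x|_{t,h}$ and $\gamma(t)\to0$. For large $t$, let $\theta(t)$ be the smallest maximizer of $|x(t-\theta)|$ on $[0,h]$. Then $f(t)=\tilde A(t)x(t-\theta(t))$ for a measurable matrix function with $|\tilde A|\le\gamma$, and this term can be included in $\mathcal A$. The additive constant allowed in the perturbation bound of [1] is not treated.

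## 4. Consequences, applications and the critical case

### 4.1 Several Volterra terms

**Theorem 4.1.** *Consider*

$$\dot x=\mathcal Ax+\sum_{i=1}^dG_i(t)(k_i*u_i),\qquad u_i=\mathcal B_ix .$$

*Assume H.1 for all the coefficients and H.3 for the whole operator. Let each $k_i$ satisfy H.2 with $\rho_i(\lambda)\sim c_i\lambda^{p_i-1}$ as $\lambda\downarrow0$, where $c_i>0$ and $p_i>1$. For each class of exponents $p_i$ modulo the integers, suppose that the corresponding $G_i$, placed side by side, form a matrix satisfying H.4. Then every bounded solution for which some $u_i$ is not almost everywhere zero satisfies*

$$ct^{-p}\le|x|_{t,\ell}\le Ct^{-p}\qquad\text{for large }t,$$

*with some $\ell,c,C>0$ and some $p\in\{p_i+j:1\le i\le d,\ j=0,1,\dots\}$.*

*Proof.* Split every kernel as in Section 2, and attach the index $i$ to the resulting objects. Lemma 2.4 holds with $V_r$ replaced by $\sum_iV_{i,r}$. For $j\geq0$, one has $w_{i,j}(t)\sim c_i\Gamma(p_i+j)t^{-p_i-j}$. Let $\phi_p(t)=(1+\max(t,0))^{-p}$.

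By Hölder's inequality, (2.8) also holds for the weights $w_{i,j-1}^\theta w_{i,j}^{1-\theta}$, $0\le\theta\le1$. Each of these is asymptotic to a positive multiple of some $\phi_p$. Hence, for large $T_\delta$ and $t$,

$$\int_{T_\delta}^\infty|K_{i,j}(t,\tau)|\phi_p(\tau)\,d\tau\le5\varepsilon_\delta\phi_p(t). \tag{4.1}$$

Here $p$ is any fixed number in $[p_i+j-1,p_i+j]$ if $j\ge1$, or in $[0,p_i]$ if $j=0$.

List $0$ and the numbers $p_i+j$ in increasing order, and let $p<p'$ be consecutive. Suppose that $x=O(\phi_p)$ and that $m_{i,j}=0$ whenever $p_i+j\le p$. These moments converge because $p_i>1$. Let $j_i$ be the least $j$ with $p_i+j>p$. Then (4.1) applies to $K_{i,j_i}$ with both $p$ and $p'$. Step 1 of Theorem 3.1, with $W=\phi_{p'}+\eta\phi_p$, gives $x=O(\phi_{p'})$.

Step 2, with Lemma 2.2 applied to each $u_i$, shows that this process stops. At the final exponent $p$, one has $x=O(\phi_p)$, all $m_{i,j}$ with $p_i+j<p$ vanish, and some $m_{i,j}$ with $p_i+j=p$ does not. Step 3, using $K_{i,j_i}$ and (4.1), gives

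$$\mathcal P(x/\phi_p)=\Gamma(p)\sum_{p_i+j=p}c_iG_i(t)m_{i,j}+o(1).$$

The exponents $p_i$ in this sum belong to one class modulo the integers. Step 4 now gives the lower bound. □

### 4.2 Gamma-distributed delays

Let $g(t)=t^{a-1}e^{-\beta t}/\Gamma(a)$, where $\beta\in\mathbb R$ and $a>0$ is not an integer. Its transform is unbounded at the branch point, but the corresponding equation can be reduced to Theorem 3.2.

**Corollary 4.2.** *Consider $\dot x=\mathcal Ax+G(t)(g*x)$ under H.1, where $\mathcal A$ has bounded delays. Suppose that $A(t,\cdot)\to A_\infty$ in total variation and that $G(t)$ tends to an invertible matrix $G_\infty$. Suppose also that*

$$\Delta(s)=sI-\hat A_\infty(s)-(s+\beta)^{-a}G_\infty$$

*is invertible for $\operatorname{Re}s=-\beta$, $s\ne-\beta$. Let $x$ be a solution which is not almost everywhere zero on $[0,\infty)$. Then either its strict Lyapunov exponent exists and is the real part of a zero of $\det\Delta$ in $\operatorname{Re}s>-\beta$, or $e^{\beta t}t^{1+a+j}x(t)$ has a finite nonzero limit for some integer $j\ge0$.*

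*Proof.* Multiplication by $e^{\beta t}$ reduces the statement to $\beta=0$. The function

$$\Phi(s)=(1+s)\Big[1-\Big(\frac s{1+s}\Big)^a\Big]-a$$

is holomorphic off $[-1,0]$ and vanishes at infinity. Contract its inversion contour onto the cut in $\operatorname{Re}s>-1/2$. This shows that $\Phi=\pi^{-1}\sin(\pi a)\,\hat k$, where $k$ satisfies H.2 with $\lambda_0=1/2$ and $\rho(\lambda)=\lambda^a(1-\lambda)^{1-a}$.

Put $u=g*x$ and $z=u-(e^{-t}g)*x$. Taking transforms shows that

$$\dot x=\mathcal Ax+Gu,\qquad\dot z=-z+au+\frac{\sin\pi a}{\pi}\,k*u,\qquad u=z+(e^{-t}g)*x .$$

This is a system (2.1) for $(x,z)$. Its Volterra coefficient is injective, and $u\not\equiv0$. A null vector $(\xi,\zeta)$ of its characteristic matrix is determined by

$$(sI-\hat A_\infty(s))\xi=G_\infty\eta,\qquad \xi=s^a\eta,\qquad\text{where }\eta=\zeta+(1+s)^{-a}\xi .$$

There is no nonzero null vector at $s=0$. The other characteristic zeros in $\operatorname{Re}s\ge0$ are those of $\det\Delta$. Thus Theorem 3.2 applies.

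In case (b), the nonzero limit $(\xi,\zeta)$ satisfies $-\hat A_\infty(0)\xi=G_\infty(\zeta+\xi)$, so $\xi\ne0$. Also, $\kappa_j\sim\Gamma(1+a+j)t^{-1-a-j}$. In case (a), the bound $|z(t)|\le Ct^ax^*(t)$ shows that $x^*$ has the same positive exponent as $(x,z)$. For small $\epsilon>0$, apply (3.5) to $e^{-\epsilon t}x$, whose equation has an integrable kernel and no imaginary characteristic zeros. This gives the same exponent for $|x|_{t,\ell}$. □

### 4.3 Nonlinear equations

**Corollary 4.3.** *Let $k$ be real and satisfy H.2, and let $f$ and $g$ be $C^1$ maps with values in $\mathbb R^n$. Suppose that two solutions $x,y$ of*

$$\dot x(t)=f\big(x(t),x(t-h_1),\dots,x(t-h_m),(k*g(x))(t)\big)$$

*converge to the same equilibrium. At that equilibrium, assume that $Dg$ and the derivative of $f$ in its last argument are invertible, and that the linearization has no imaginary characteristic zeros. Then either $x=y$ for all large $t$, or $(x-y)/\kappa_j$ has a finite nonzero limit for some $j\ge0$.*

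*Proof.* By the integral mean value formula, $x-y$ is a bounded solution of an asymptotically autonomous system (2.1), with $u=g(x)-g(y)$. If $u=0$ almost everywhere, local invertibility of $g$ gives $x=y$ for large $t$. Otherwise, Theorem 3.2(b) applies. □

### 4.4 A characteristic zero on the imaginary axis

For bounded delays, Perron's theorem needs no restriction on the position of the characteristic zeros. With long memory, a single zero on the axis can make the exponent fail to exist.

**Theorem 4.4.** *Let $k(t)=(1+t)^{-3/2}$. There are bounded real measurable functions $b_{11},b_{12},b_{21}$, tending to zero, such that*

$$\dot x_1=b_{11}x_1+b_{12}x_2,\qquad\dot x_2=b_{21}x_1-3x_2+k*x_2\qquad(t\ge1)$$

*has a solution satisfying, for every $\ell>0$,*

$$\liminf_{t\to\infty}t^{-1}\log|x|_{t,\ell}=-\infty,\qquad\limsup_{t\to\infty}t^{-1}\log|x|_{t,\ell}\ge0 .$$

*The only characteristic zero of the limiting system in $\operatorname{Re}s\ge0$ is the simple zero $s=0$ of its first equation.*

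*Proof.* The last assertion follows from $\|k\|_{L^1}=2$. The component $x_1$ will be used to drive $x_2$ repeatedly through zeros of high order.

*The scalar response.* Write $k(t)=\int_0^\infty e^{-\lambda t}\rho\,d\lambda$, with $\rho=\lambda^{1/2}e^{-\lambda}/\Gamma(3/2)$. Let $\varphi$ solve $\dot\varphi=-3\varphi+k*\varphi$, $\varphi(0)=1$. On $\mathbb C\oplus L^2(\rho\,d\lambda)$, the operator

$$H(\xi,z)=\Big(3\xi-\int z\rho\,d\lambda,\ \lambda z-\xi\Big)$$

is self-adjoint. It is nonnegative because $\int\rho/\lambda=2<3$. Since $\varphi(t)=\langle e^{-tH}(1,0),(1,0)\rangle$, the function $\varphi$ is the Laplace transform of a probability measure on $[0,\infty)$. By Stieltjes inversion, this measure has the positive continuous density $\rho(\lambda)/|3-\lambda-\hat k(-\lambda+\mathrm i0)|^2$ on $(0,\infty)$.

Fix a nonzero continuous $\psi\ge0$ supported in $[0,1]$, and put $f=\varphi*\psi$. Then $f$ is bounded and Lipschitz on $\mathbb R$. For $t\ge1$,

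$$f(t)=\int e^{-\lambda t}\,d\nu(\lambda),$$

where $\nu\geq0$ again has a positive continuous density on $(0,\infty)$. This formula defines a bounded holomorphic function in $\operatorname{Re}t>1$. Any real finite sum $y=\sum c_if(\cdot-\tau_i)$ with $\tau_i\ge0$ solves

$$\dot y=-3y+k*y+g,\qquad g=\sum c_i\psi(\cdot-\tau_i).$$

If $y\not\equiv0$, Theorem 3.2 shows that $y$ is asymptotic to a nonzero multiple of a power of $t$.

*Producing a zero of high order.* Fix such a $y\not\equiv0$ and a number $d\ge1$. Let $m$ be large, $T=md$ and $w=e^{-\lambda d}$. For $\tau\in[0,T]$, put $\gamma=(2T-\tau)/d\in[m,2m]$. Choose a real polynomial $Q(w)=\sum_{i<m}q_iw^i$ such that

$$\int\lambda^le^{-4T\lambda}\big(w^\gamma-Q(w)\big)\,d\nu=0\qquad(0\le l<m). \tag{4.2}$$

A nonzero real analytic function orthogonal to all polynomials of degree less than $m$ has at least $m$ sign changes. A nonzero $Q$ cannot have that many, so the linear system (4.2) is uniquely solvable. For the same reason, its solution interpolates $w^\gamma$ at $m$ points of $(0,1)$. Newton's interpolation formula then gives

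$$\sum_{i<m}|q_i|\le\sum_{i<m}\binom{2m}{i}2^i\le9^m .$$

By (4.2), the function $f_\tau(t)=f(t-\tau)-\sum_{i<m}q_if(t-2T+id)$ vanishes to order at least $m$ at $6T$. Put

$$\tilde y=\sum c_if_{\tau_i}\pm f_T .$$

Then $\tilde y=y$ up to time $T$, and the additional forcing $\tilde g$ is supported in $[T,2T+1]$. The functions $\tilde y$, $\dot{\tilde y}$ and $\tilde g$ are uniformly $O(9^m)$.

To choose the sign, let $P(w)=w^m-Q(w)=\sum P_iw^i$ correspond to $\tau=T$. Restrict the following integral to $1/2\le w\le3/4$, and use the extremal property of the monic Legendre polynomial on that interval:

$$\sum_{i=0}^mP_if_T(3T+id)=\int w^mP(w)^2\,d\nu\ge c_d\,2^{-m}16^{-2m}.$$

Hence, for a suitable sign, $|\tilde y|\ge \tfrac12c_d\,(9\cdot512)^{-m}$ at some point of $[3T,4T]$. Combine this with the derivative bound, and apply Schwarz's lemma in the disc $|t-6T|\le T$. There is an absolute constant $K\geq e$ such that, for all sufficiently large $m$ (depending on $y$ and $d$),

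$$|\tilde g|\le K^m,\qquad\int_{3T}^{5T}|\tilde y|\,dt\ge K^{-m},\qquad|\tilde y(t)|\le\Big(\frac{K|t-6T|}{T}\Big)^m\quad(|t-6T|\le T). \tag{4.3}$$

*Realizing the forcing.* Let $0<\epsilon\le1$. Suppose that $x=(0,y)$ from some time on, with all $b_{ij}=0$ there. Choose a later time $T_0$ with $|y(T_0)|\ge e^{-\epsilon T_0}$. Take $d=3\epsilon^{-1}\log K$ and $m$ large, and replace $y$ by $x_2=\tilde y$. Define $x_1$ successively as follows.

1. On $[T_0,T_0+1]$, let $\dot x_1=\epsilon|x_2|$. This produces a positive value independent of $m$.
2. Let $\dot x_1=\epsilon x_1$ until $x_1=K^m/\epsilon$. For large $m$, this happens before $T$.
3. Keep $x_1$ constant until $2T+1$. Put $b_{21}=\tilde g/x_1$ on $[T,2T+1]$, and $b_{21}=0$ in the rest of this stage.
4. Let $\dot x_1=-\epsilon x_1$ until $3T$. For large $m$, $x_1(3T)\le\epsilon K^{-m}$.
5. Let $\dot x_1=-\epsilon|x_2|$ until $x_1=0$, and then keep $x_1=0$. By (4.3), this happens no later than $5T$.

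These rules correspond to coefficients with $|b_{ij}|\le\epsilon$. Moreover, for large $m$,

$$|x|_{6T,1/\epsilon}\le\Big(\frac K{\epsilon T}\Big)^{T/d}\le e^{-6T/\epsilon}.$$

Start from $x=(0,f)$, and repeat the construction with $\epsilon=1,\frac12,\frac13,\dots$. Begin each stage after the time $6T$ of the preceding one. The times $6T$ give the assertion about the lower limit, and the times $T_0$ give the assertion about the upper limit. □
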